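# Exponential Tail Bounds for Random Stopping in Strongly Convex Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized loss can be minimized by playing a strongly convex repeated game against random examples and stopping at a random round. The standard guarantee for this procedure comes from Markov's inequality and grows like $1/\delta$ at confidence $1-\delta$. In this paper we ask how the error is actually distributed over the rounds. For Euclidean regularization we show that the normalized error at a random round has an exponential tail that is free of the horizon and the dimension, and we find the exact exponent. No smoothness is assumed. It follows that an infinite run contains only $O(1/\epsilon)$ vectors of error above $\epsilon$, in expectation. It also follows that all rounds simultaneously have error $O((\log t+\log(1/\delta))/t)$, with both leading constants optimal. Earlier bounds multiply the two logarithms. For general regularizers the additive bound persists, but the horizon-free tail fails. Doubling the step size restores it.

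## 1 Introduction

Let $g$ be a $\sigma$-strongly convex function on a convex set $S$. Shalev-Shwartz and Singer [12] minimize $g$ by means of a repeated game. On round $t$ the predictor plays $\mathbf w_t$, receives a random loss whose mean is $g$, and takes a step of size $1/(\sigma t)$ along a sub-gradient $\boldsymbol\lambda_t$ of that loss. Assume that $\frac12\|\boldsymbol\lambda_t\|_\star^2\le L$, and define the error and the normalized error by

$$\Delta_t=g(\mathbf w_t)-\min_S g,\qquad Z_t=\frac{\sigma t\,\Delta_t}{L}.$$

For Support Vector Machines (SVM), Thm. 3 of [12] (see also [13]) states that if $r$ is uniform in $\{1,\dots,T\}$, then with probability at least $1-\delta$,

$$\Delta_r\le \frac{L(1+\log T)}{\sigma T\delta}.\tag{1}$$

This bound uses only the mean of the error. We ask about its distribution: *on what fraction of the rounds can $Z_t$ exceed a given level?*

The answer does not follow by treating each round separately, since a single $Z_T$ can be of order $\log T$ even without noise [4]. We show that such rounds are exponentially rare. In the Euclidean case,

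$$\sup_T\ \frac1T\sum_{t=1}^T\mathbb E\,e^{\beta Z_t}\le C_\beta\qquad\text{for every }\beta<\tfrac12,\tag{2}$$

where $C_\beta$ depends on $\beta$ alone. No such bound holds at $\beta=1/2$. Thus, in its exponential moments, the worst non-smooth problem in any dimension behaves like a quadratic in one dimension.

We then show that for every $\gamma>0$, with probability at least $1-\delta$,

$$Z_t\le(1+\gamma)\big(\log t+2\log(1/\delta)\big)+C_\gamma\qquad\text{for all }t\ge1.\tag{3}$$

Neither of the coefficients $1$ and $2$ can be lowered.

The closest earlier results are as follows. The analysis of Rakhlin, Shamir and Sridharan [10] gives $O(1/(T\delta))$ for a random round in the second half of the run. Eq. (2) replaces $1/\delta$ by $\log(1/\delta)$. For the last round, Shamir and Zhang [14] proved $\mathbb EZ_T=O(\log T)$. Harvey, Liaw, Plan and Randhawa [4] proved $Z_T=O(\log T\cdot\log(1/\delta))$, gave lower bounds of orders $\log T$ and $\log(1/\delta)$, and left open whether the product or the sum is correct. Eq. (3) shows that it is the sum. The product bound was extended to general geometries in [9], and [1] contains more recent work on the last iterate.

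An error of $O(\log(1/\delta)/T)$ is attainable by averaging [4], or by steps designed for a known horizon [5]. Exponential concentration is also known under a sharpness condition on the drift [8]. We keep the algorithm unchanged and make no such assumption. To our knowledge, Eqs. (2) and (3) are new even without their sharp constants.

Sec. 2 fixes the setting, and Sec. 3 develops the method and proves the upper bounds. Sec. 4 applies them to regularized loss minimization. Technical lemmas are proved in App. A and lower bounds in App. B.

## 2 Mathematical Background

Let $S\subseteq\mathbb R^n$ be closed and convex. Let $f$ be differentiable and 1-strongly convex over $S$ with respect to a norm $\|\cdot\|$ whose dual is $\|\cdot\|_\star$. We write

$$B(\mathbf u\|\mathbf v)=f(\mathbf u)-f(\mathbf v)-\langle\nabla f(\mathbf v),\mathbf u-\mathbf v\rangle\ \ge\ \tfrac12\|\mathbf u-\mathbf v\|^2 .$$

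Sub-gradients are taken relative to $S$, and $[T]=\{1,\dots,T\}$. The letter $C$ denotes a finite constant that depends only on its subscripts and may change from line to line.

**Definition 1** *A closed function $g:S\to\mathbb R$ is $\sigma$-strongly convex w.r.t. $f$ if $g-\sigma f$ is convex.*

Such a function satisfies

$$g(\mathbf u)\ge g(\mathbf v)+\langle\boldsymbol\lambda,\mathbf u-\mathbf v\rangle+\sigma B(\mathbf u\|\mathbf v)\qquad\text{for all }\boldsymbol\lambda\in\partial g(\mathbf v).\tag{4}$$

We denote its minimizer by $\mathbf w^\star$ and put $\Delta(\mathbf w)=g(\mathbf w)-g(\mathbf w^\star)$. The algorithm of [12] starts at any $\mathbf w_1\in S$ and sets

$$\mathbf w_{t+1}=\operatorname*{argmin}_{\mathbf w\in S}\ \eta_t\langle\boldsymbol\lambda_t,\mathbf w\rangle+B(\mathbf w\|\mathbf w_t),\qquad \eta_t=\frac1{\sigma t}.\tag{5}$$

Let $\mathbb E_t$ denote expectation given the history before $\boldsymbol\lambda_t$ is drawn. We assume throughout that

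$$\bar{\boldsymbol\lambda}_t:=\mathbb E_t\boldsymbol\lambda_t\in\partial g(\mathbf w_t),\qquad \tfrac12\|\boldsymbol\lambda_t\|_\star^2\le L\quad\text{almost surely}.\tag{6}$$

The *Euclidean case* is $f=\frac12\|\cdot\|_2^2$. There $\mathbf w_{t+1}$ is the projection of $\mathbf w_t-\eta_t\boldsymbol\lambda_t$ onto $S$.

Multiplying $\mathbf w$ by $\sigma/\sqrt L$, the values of $g$ by $\sigma/L$, and those of $f$ by $\sigma^2/L$ preserves the algorithm and $Z_t$. **In the lemmas and in the proofs of upper bounds we therefore take $\sigma=L=1$**, unless stated otherwise. Then $Z_t=t\Delta_t$, and Eq. (4) at $\mathbf w^\star$ and at $\mathbf w_t$ gives

$$\tfrac12\|\mathbf w_t-\mathbf w^\star\|^2\le\Delta_t\le1 .\tag{7}$$

For any $\mathbf v$ determined by the history, Hoeffding's lemma gives

$$\mathbb E_t\exp\langle\bar{\boldsymbol\lambda}_t-\boldsymbol\lambda_t,\mathbf v\rangle\le\exp(\|\mathbf v\|^2).\tag{8}$$

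We also use the basic inequality of [12, Lemma 3].

**Lemma 1** *For all $\mathbf u\in S$, $\ B(\mathbf u\|\mathbf w_{t+1})\le B(\mathbf u\|\mathbf w_t)-\eta_t\langle\boldsymbol\lambda_t,\mathbf w_t-\mathbf u\rangle+\eta_t^2$.*

Together with Eq. (4), it yields

$$tB(\mathbf u\|\mathbf w_{t+1})\le(t-1)B(\mathbf u\|\mathbf w_t)-\big(\Delta_t-\Delta(\mathbf u)\big)+\frac1t+\langle\bar{\boldsymbol\lambda}_t-\boldsymbol\lambda_t,\mathbf w_t-\mathbf u\rangle.\tag{9}$$

In the Euclidean case we need the Moreau envelope, whose use as a potential for stochastic sub-gradient methods we take from [3]. For $\mu>0$ and $\mathbf w\in\mathbb R^n$ let

$$M(\mathbf w)=\min_{\mathbf u\in S}\ g(\mathbf u)+\frac{\|\mathbf u-\mathbf w\|^2}{2\mu},$$

and let $\mathbf p(\mathbf w)$ be the minimizer. The function $M$ is convex and differentiable, and $\nabla M(\mathbf w)=(\mathbf w-\mathbf p(\mathbf w))/\mu\in\partial g(\mathbf p(\mathbf w))$ [11]. The next lemma is proved in App. A.

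**Lemma 2** *Consider the Euclidean case with $L=1$, arbitrary steps $\eta_t>0$, and a $\sigma$-strongly convex $g$, where $\sigma\ge0$. Put $M_t=M(\mathbf w_t)$ and $\mathbf v_t=\nabla M(\mathbf w_t)$. Then,*

1. $M_t\le g(\mathbf w_t)\le M_t+\mu$.
2. $\langle\bar{\boldsymbol\lambda}_t,\mathbf v_t\rangle\ge(1+\sigma\mu)\|\mathbf v_t\|^2$, *and hence* $\|\mathbf v_t\|\le\sqrt2$.
3. $M_{t+1}\le M_t-\eta_t\langle\boldsymbol\lambda_t,\mathbf v_t\rangle+\eta_t^2/\mu$.
4. *If $\inf M<a<M_t$ and $\mathbf u$ is the projection of $\mathbf w_t$ onto $\{M\le a\}$, then $\mathbf u\in S$ and $\langle\bar{\boldsymbol\lambda}_t,\mathbf w_t-\mathbf u\rangle\ge M_t-a$.*

## 3 A Level Set Framework for Strongly Convex Repeated Games

The regret analysis fixes one competitor $\mathbf u$ in Eq. (9) and pays $1/t$ on every round. We instead compete with the nearest point of a level set of $g$. Nothing is paid while the predictor stays inside that set, so the total excess over a level is bounded in terms of the number of rounds spent above it. This is a relative of De Giorgi's truncation method and of the truncated Lyapunov functions used for queues in [2]. The use of suboptimal competitors is also central to [14].

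For $a\ge0$ define

$$D_t(a)=\min\{B(\mathbf u\|\mathbf w_t):\mathbf u\in S,\ \Delta(\mathbf u)\le a\}.$$

Set $U_1=J_1=0$, and for $t\ge2$,

$$U_t(a)=(t-1)D_t(a)\,\mathbf 1[a<\Delta_{t-1}],\qquad J_t(a)=\frac{\mathbf 1[\Delta_{t-1}\le a<\Delta_t]}{t-1}.$$

The term $J_t$ is the price of crossing the level $a$ upward.

**Lemma 3** *For all $t\ge1$ and $a\ge0$,*

$$\mathbb E_tU_{t+1}(a)\le U_t(a)+J_t(a)+\mathbf 1[a<\Delta_t]\Big(\frac1t-(\Delta_t-a)\Big).$$

**Proof** If $\Delta_t\le a$, both sides vanish. Otherwise, apply Eq. (9) to the minimizer that defines $D_t(a)$. This gives

$$\mathbb E_tU_{t+1}(a)\le(t-1)D_t(a)-(\Delta_t-a)+1/t.$$

If $t=1$ or $a<\Delta_{t-1}$, the first term on the right is $U_t(a)$. In the remaining case $\mathbf w_{t-1}$ lies in the level set. Lemma 1 on round $t-1$ then gives $D_t(a)\le B(\mathbf w_{t-1}\|\mathbf w_t)\le(t-1)^{-2}$, so the first term is at most $J_t(a)$. ■

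### 3.1 Analysis of a Random Round

We need two more lemmas, both proved in App. A. The first says that the level sets are at least as close as those of a quadratic. The second is a rough bound that handles errors of constant size.

**Lemma 4** *In the Euclidean case, $\sqrt{D_t(a)}\le\sqrt{\Delta_t}-\sqrt a$ for $0\le a<\Delta_t$.*

**Lemma 5** *In the Euclidean case, $\mathbb E\,e^{Z_t/2}\le\exp\big(\frac12+\sqrt{t(1+\log t)}\big)$.*

**Theorem 1** *In the Euclidean case, for every $\beta<1/2$ and all $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,e^{\beta Z_t}\le C_\beta .$$

**Proof** We may assume that $\beta\ge1/4$. Put $\kappa=1-2\beta$ and $c_t(a)=t^2e^{\beta ta}$. Multiply the inequality of Lemma 3 by $c_t(a)$, integrate over $a$, take expectations, and sum by parts in $t$. Since $U_1=0$ and $U_{T+1}\ge0$, we obtain

$$0\le\sum_{t=1}^T\mathbb E\,Q_t,\qquad Q_t=\int_0^{\Delta_t}\Big[c_t\Big(\frac1t-\Delta_t+a\Big)+c_tJ_t+(c_t-c_{t-1})U_t\Big]da .\tag{10}$$

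We show that $Q_t$ is at most a negative multiple of $e^{\beta Z_t}$, unless $Z_t$ is small or $\Delta_t$ is large.

Fix $t\ge2$ and write $Z=Z_t$ and $\Delta=\Delta_t$. Substitute

$$x=ta,\qquad y=Z-x,\qquad y_0=t(\Delta_t-\Delta_{t-1})_+ .$$

Within the range of integration, $J_t$ vanishes for $y>y_0$ and $U_t$ vanishes for $y<y_0$. Moreover, $c_t-c_{t-1}\le c_t(2+\beta x)/t$. Therefore,

$$e^{-\beta Z}Q_t\le\int_0^Ze^{-\beta y}(1-y)\,dy+\frac t{t-1}\int_0^{y_0}e^{-\beta y}dy+\int_{y_0}^Ze^{-\beta y}(2+\beta x)U_t\,dy.\tag{11}$$

To bound $U_t$, apply Lemma 4 to whichever of $\mathbf w_{t-1},\mathbf w_t$ has the smaller error, and use $\|\mathbf w_t-\mathbf w_{t-1}\|\le\sqrt2/(t-1)$. With $s=y-y_0\ge0$, that smaller error is $(x+s)/t$, so

$$\sqrt{U_t}\le\sqrt{x+s}-\sqrt x+\sqrt{2/t}.$$

It follows that $\sqrt{xU_t}\le s/2+\sqrt{2\Delta}$ and $U_t\le2(y+1)$. Since $\Delta\le1$ and $Z=x+y$,

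$$xU_t\le\frac{s^2}4+2(y+1)\sqrt\Delta,\qquad ZU_t\le3(y+1)^2 .$$

Suppose that $Z>1$ and put $q=e^{-\beta y_0}\in(0,1]$. Recall also that $1/t\le1/Z$. Up to an additive error of $C(\sqrt\Delta+1/Z)$, the three terms of Eq. (11) are at most

$$\frac1\beta-\frac1{\beta^2},\qquad\frac{1-q}\beta,\qquad q\int_0^\infty e^{-\beta s}\frac{\beta s^2}4\,ds=\frac q{2\beta^2}.$$

Because $\beta<1/2$, we have $1/\beta\le1/(2\beta^2)$. Hence, whatever the size of the jump $y_0$, their sum is at most $1/\beta-1/(2\beta^2)\le-2\kappa$. Thus, for an absolute constant $C_0\ge1$,

$$Q_t\le e^{\beta Z_t}\Big(-2\kappa+C_0\big(\sqrt{\Delta_t}+1/Z_t\big)\Big)\qquad\text{if }Z_t>1 .$$

If $Z_t\le1$, the integrands in Eq. (11) are bounded and $Q_t\le C$. Eq. (10) gives $Q_1\le C$ directly.

Put $\theta=\kappa/(2C_0)$. In all cases we have shown that

$$Q_t\le-\kappa e^{\beta Z_t}+Ce^{\beta Z_t}\big(\mathbf 1[Z_t\le1/\theta]+\mathbf 1[\Delta_t>\theta^2]\big).$$

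When $\Delta_t>\theta^2$ we have $e^{\beta Z_t}\le e^{-\kappa\theta^2t/2}e^{Z_t/2}$. Substituting in Eq. (10),

$$\kappa\sum_{t=1}^T\mathbb E\,e^{\beta Z_t}\le CTe^{1/\theta}+C\sum_{t\ge1}e^{-\kappa\theta^2t/2}\,\mathbb E\,e^{Z_t/2}.$$

By Lemma 5, the last series is bounded by a constant that depends only on $\beta$. ■

### 3.2 Analysis of All Rounds

Thm. 1 and a union bound already give an additive bound for the last round, with coefficient $2+\gamma$ on $\log T$. To find the right coefficient we show that fluctuations over short periods have twice the exponent of Thm. 1. Strong convexity plays no role here.

**Theorem 2** *Consider the Euclidean case with a closed convex $g$, sub-gradients satisfying Eq. (6), and deterministic steps $0<\eta_t\le\eta$. For every $\alpha\in[1/2,1)$,*

$$\sum_{t=1}^T\eta_t\,\mathbb E\exp\Big(\alpha\,\frac{g(\mathbf w_t)-g(\mathbf w_1)}{\eta L}\Big)\le C_\alpha\Big(\eta+\sum_{t=1}^T\eta_t\Big).$$

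**Proof** By rescaling and shifting, assume that $\eta=L=1$ and $g(\mathbf w_1)=0$. Put

$$\kappa=1-\alpha,\qquad A=400/\kappa^2,\qquad\mu=4(7+2A)/\kappa .$$

We combine two potentials,

$$\Phi_t=\int_0^\infty\tfrac12\operatorname{dist}\big(\mathbf w_t,\{M\le a\}\big)^2e^{\alpha a}\,da,\qquad\Psi_t=e^{\alpha M_t}.$$

The first is effective where $M$ is flat and the second where it is steep. Since $M_1\le0$, we have $\Phi_1=0$ and $\Psi_1\le1$.

Let $s=\|\mathbf v_t\|$ and $j=\sqrt2s+1/\mu$. By Lemma 2, $j\le3$ and $M_{t+1}\le M_t+j$. For a level $a>0$, the expected change of half the squared distance is at most

- $\eta_t^2-\eta_t(M_t-a)$ if $a<M_t$, by Lemma 1 and part 4 of Lemma 2;
- $\eta_t^2$ if $M_t\le a<M_t+j$, since $\mathbf w_t$ lies in the level set;
- zero if $a\ge M_t+j$.

Integrating, and using $\eta_t\le1$, we get

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\eta_t\Big[\Psi_t\Big(\frac{e^{\alpha j}}\alpha-\frac1{\alpha^2}\Big)+\frac{1+\alpha(M_t)_+}{\alpha^2}\Big].$$

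We have $e^{\alpha j}\le1+7\alpha j$, and the last fraction is at most $\frac\kappa4\Psi_t+C_\alpha$. Hence,

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\eta_t\Psi_t\Big(-\frac{3\kappa}4+10s+\frac7\mu\Big)+C_\alpha\eta_t.\tag{12}$$

Next, parts 2 and 3 of Lemma 2 and Eq. (8) give

$$\mathbb E_t\Psi_{t+1}\le\Psi_t\exp\Big(-\alpha\eta_ts^2+\alpha^2\eta_t^2s^2+\frac{\eta_t}\mu\Big)\le\Psi_t\exp\Big(-\frac{\kappa\eta_ts^2}2+\frac{\eta_t}\mu\Big).$$

Since $e^{-x+y}\le1-x/2+2y$ for $x,y\in[0,1]$,

$$\mathbb E_t\Psi_{t+1}-\Psi_t\le\eta_t\Psi_t\Big(-\frac{\kappa s^2}4+\frac2\mu\Big).\tag{13}$$

Add $A$ times Eq. (13) to Eq. (12). Our parameters satisfy $10s-A\kappa s^2/4\le\kappa/4$ and $(7+2A)/\mu=\kappa/4$. The expected change of $\Phi_t+A\Psi_t$ is therefore at most $\eta_t(-\frac\kappa4\Psi_t+C_\alpha)$. Summing over $t$ gives

$$\frac\kappa4\sum_t\eta_t\,\mathbb E\Psi_t\le A+C_\alpha\sum_t\eta_t .$$

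The claim follows because $g(\mathbf w_t)\le M_t+\mu$. ■

**Theorem 3** *In the Euclidean case, for every $\gamma>0$ and $\delta\in(0,1)$, Eq. (3) holds with probability at least $1-\delta$. In particular, $\limsup_t Z_t/\log t\le1$ almost surely.*

**Proof** Choose $\rho\in(0,1/4]$ with $(1+\rho)^3/(1-\rho)\le1+\gamma$, and put $\alpha=1-\rho$. Let $W_k$ be the set of integers in $[(1+\rho)^k,(1+\rho)^{k+1})$. Since $Z_t\le t$, any bounded number of these windows can be absorbed in $C_\gamma$. We thus consider only $k\ge1$ for which $|W_{k-1}|\ge\rho(1+\rho)^{k-1}/2$.

By Thm. 1 there is a deterministic $\tau\in W_{k-1}$ with $\mathbb E\,e^{\alpha Z_\tau/2}\le C_\gamma$. Every $t\in W_k$ satisfies $\tau\le t\le(1+\rho)^2\tau\le2\tau$. Let $X=\max_{t\in W_k}\tau(\Delta_t-\Delta_\tau)$. Applying Thm. 2 to rounds $\tau,\dots,2\tau$ with $\eta=1/\tau$ gives $\mathbb E_\tau e^{\alpha X}\le C_\gamma\tau$. By Jensen's inequality,

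$$\mathbb E\exp\Big(\frac\alpha2\,\tau\max_{t\in W_k}\Delta_t\Big)=\mathbb E\big[e^{\alpha Z_\tau/2}\,\mathbb E_\tau e^{\alpha X/2}\big]\le C_\gamma\sqrt\tau .$$

Hence, except with probability $\delta/(2k^2)$, all $t\in W_k$ satisfy

$$Z_t\le\frac{(1+\rho)^2}\alpha\big(\log t+2\log(1/\delta)+4\log k+C_\gamma\big).$$

Finally, $4\log k\le\rho\log t+C_\gamma$, and the failure probabilities sum to less than $\delta$. ■

### 3.3 Analysis for General Regularizers

Lemma 4 is not available for a general $f$. Lemma 3 still shows that once the predictor has reached a level, she rarely rises far above it.

**Lemma 6** *Fix $N\in[T]$ and $a_0\ge0$. Let $\tau$ be the first round $t\ge N$ with $\Delta_t\le a_0$, and let $\Gamma(a)=\mathbb E\sum_{\tau<t\le T}(\Delta_t-a)_+$. Then $\Gamma(a_0+x)\le e^{-Nx/2}\,\Gamma(a_0)$ for all $x\ge0$.*

**Proof** For $a\ge a_0$ we have $U_{\tau+1}(a)=0$. The event $\{\tau<t\}$ is known on round $t$, so we may sum Lemma 3 over $\tau<t\le T$. On these rounds $t-1\ge N$, and therefore

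$$\Gamma(a)\le\frac2N\,\mathbb E\sum_{\tau<t\le T}\mathbf 1[\Delta_t>a]=-\frac2N\,\Gamma'(a)$$

for almost every $a\ge a_0$. Since $\Gamma$ is Lipschitz, integration gives the claim. ■

It remains to show that a low level is reached. For this we use the martingale argument of Kakade and Tewari [6] and the weights of [7].

**Theorem 4** *Let $f$ be arbitrary and let $\delta\in(0,1/2)$.*

1. *With probability at least $1-2\delta$, $\ Z_T\le5+12\log T+20\log(1/\delta)$.*
2. *Suppose that $g$ is $2\sigma$-strongly convex w.r.t. $f$, while the steps remain $1/(\sigma t)$. Let $r$ be independent of the run and uniform over the integers in $(T/2,T]$. With probability at least $1-2\delta$, $\ \Delta_r\le CL\log(1/\delta)/(\sigma T)$.*

**Proof** Let $\xi_t=\langle\bar{\boldsymbol\lambda}_t-\boldsymbol\lambda_t,\mathbf w_t-\mathbf w^\star\rangle$ and fix weights $p_t\in[0,1]$. By Eqs. (7) and (8), $\mathbb E_t\exp(p_t\xi_t/4-p_t\Delta_t/8)\le1$. Thus, with probability at least $1-\delta$,

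$$\sum_{t\le T}p_t\xi_t\le\frac12\sum_{t\le T}p_t\Delta_t+4\log(1/\delta).\tag{14}$$

For part 1, sum Eq. (9) at $\mathbf u=\mathbf w^\star$ to get $\sum\Delta_t\le1+\log T+\sum\xi_t$. Take

$$p_t=1,\qquad N=\lceil T/2\rceil,\qquad a_0=\frac{4+4\log T+16\log(1/\delta)}T .$$

Then Eq. (14) implies that $\tau\le T$. Since $\Gamma(a_0)\le T$, Lemma 6 and Markov's inequality give

$$\mathbb P\big(\tau<T,\ \Delta_T>a_0+x+1/T\big)\le T^2e^{-Tx/4}.$$

Choosing $x=4\log(T^2/\delta)/T$ proves part 1.

For part 2 we may assume that $T\ge4$. The factor $t-1$ in Eq. (9) now improves to $t-2$. Multiplying by $t-1$ and summing gives $\sum p_t\Delta_t\le1+\sum p_t\xi_t$ with $p_t=(t-1)/T$.

Take $N=\lfloor T/4\rfloor+1$. Then $p_t\ge1/8$ for $t\ge N$, and $[N,T/2]$ contains at least $T/8$ integers. Hence Eq. (14) implies that $\tau\le T/2$ for $a_0=64(2+8\log(1/\delta))/T$. Also, $\Gamma(a_0)\le8\,\mathbb E\sum p_t\Delta_t\le8$. Each value of $r$ has probability at most $2/T$, so Lemma 6 gives

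$$\mathbb P\big(\tau\le T/2,\ \Delta_r>a_0+x+1/T\big)\le2\Gamma(a_0+x)\le16e^{-Tx/8}.$$

Choosing $x=8\log(16/\delta)/T$ completes the proof. ■

The assumption in part 2 can always be met by running the algorithm with half the true strong convexity parameter. The next theorem, proved in App. B, shows that some such change is needed. Without it, even the best of the first $T$ vectors may lose a logarithmic factor.

**Theorem 5** *For every $T\ge10$ there is a noiseless instance of Eqs. (5) and (6), with $\sigma=1$, $L=4$ and $f$ strongly convex w.r.t. $\|\cdot\|_2$, such that $\min_{t\le T}\Delta_t\ge\log T/(72T)$.*

## 4 Regularized Loss Minimization

We first consider the SVM problem,

$$g(\mathbf w)=\frac\sigma2\|\mathbf w\|_2^2+\frac1m\sum_{i=1}^m\max\{0,1-y_i\langle\mathbf w,\mathbf x_i\rangle\},\qquad S=\{\mathbf w:\|\mathbf w\|_2\le1/\sqrt\sigma\},$$

where $\|\mathbf x_i\|_2\le R$. Each round uses an independent uniform sample of the examples, or all of them. As shown in [12], Eq. (6) then holds with $L=(\sqrt\sigma+R)^2/2$.

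**Corollary 1** *The following hold for SVM, and for every other Euclidean instance. The index $r$ is independent of the run.*

1. *The expected number of rounds $t\ge1$ with $\Delta_t>\epsilon$ is at most $CL/(\sigma\epsilon)$.*
2. *If $r$ is uniform in $[T]$, then $\Delta_r\le CL/(\sigma T\delta)$ with probability at least $1-\delta$.*
3. *If $r$ is uniform in $[T]$, or in $(T/2,T]$, then with probability at least $1-\delta$,*
$$\Delta_r\le\frac L{\sigma r}\big((2+\gamma)\log(1/\delta)+C_\gamma\big).$$

**Proof** Take $\sigma=L=1$. By Thm. 1 with $\beta=1/4$, the expected number of rounds in $(2^k/\epsilon,2^{k+1}/\epsilon]$ with $\Delta_t>\epsilon$ is at most $C2^ke^{-2^k/4}/\epsilon$. Summing over $k\ge0$ and adding the first $1/\epsilon$ rounds proves part 1. Dividing by $T$ proves part 2. Part 3 is Markov's inequality for $e^{\beta Z_r}$ with $\beta=1/(2+\gamma)$. ■

Thus the factor $\log T$ in Eq. (1) is unnecessary, and the factor $1/\delta$ comes only from the chance of stopping early. The next theorem, proved in App. B, shows that the bounds are sharp. Its first two parts use the value of $L$ given above.

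**Theorem 6**

1. *For every $\sigma\in(0,1)$ there is a one-dimensional SVM on which $Z_t$ converges in law to $\chi_1^2/(1+\sqrt\sigma)^2$. Consequently, Thm. 1 fails at $\beta=1/2$, and neither the order $1/\delta$ nor the coefficient $2$ in Corollary 1 can be improved.*
2. *For every $\gamma>0$ there is a one-dimensional SVM on which $\limsup_tZ_t/\log t\ge1-\gamma$ almost surely.*
3. *No bound $Z_t\le A\log t+A'\log(1/\delta)+C$ with $A'<2$ holds with probability $1-\delta$ for all Euclidean instances, all $t$ and all $\delta$.*

The second problem studied in [12] is logistic regression with entropic regularization, over the simplex with all weights at least $\epsilon$. There $L=(\sigma(\log(1/\epsilon)+1)+R)^2/2$, where $R$ bounds $\|\mathbf x_i\|_\infty$. Thm. 4 gives the following.

**Corollary 2** *For this problem, the last vector has error $O\big(L\log(eT/\delta)/(\sigma T)\big)$ with probability at least $1-\delta$. With steps $2/(\sigma t)$, a random vector from the second half of the run has error $O\big(L\log(e/\delta)/(\sigma T)\big)$ with the same probability.*

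The constants $C_\beta$ and $C_\gamma$ produced by our proofs are large, and we have not optimized them. The coefficient of $\log t$ in Eq. (3) is optimal for a bound on all rounds at once. We do not determine it for a single prescribed round.

## A Technical Lemmas and Proofs

**Proof of Lemma 2** Write $\mathbf w=\mathbf w_t$ and $\mathbf p=\mathbf p(\mathbf w)$.

The first inequality of part 1 is immediate. For the second, use $g(\mathbf p)\ge g(\mathbf w)-\sqrt2\|\mathbf p-\mathbf w\|$ and $\min_d\{d^2/(2\mu)-\sqrt2d\}=-\mu$.

For part 2, adding Eq. (4) at $\mathbf w$ and at $\mathbf p$ gives $\langle\bar{\boldsymbol\lambda}_t-\mathbf v_t,\mathbf w-\mathbf p\rangle\ge\sigma\|\mathbf w-\mathbf p\|^2$. Now substitute $\mathbf w-\mathbf p=\mu\mathbf v_t$.

For part 3, projection onto $S$ does not increase the distance to $\mathbf p$. Hence $M_{t+1}\le g(\mathbf p)+\|\mathbf w-\eta_t\boldsymbol\lambda_t-\mathbf p\|^2/(2\mu)$, and we expand the square.

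For part 4, let $\mathbf p'=\mathbf p(\mathbf u)$. Since $a>\inf M$, the optimality conditions of the projection say that $M(\mathbf u)=a$ and that $\mathbf w-\mathbf u$ is a positive multiple of $\nabla M(\mathbf u)=(\mathbf u-\mathbf p')/\mu$. Thus $\mathbf w-\mathbf u=\theta(\mathbf w-\mathbf p')$ for some $\theta\in(0,1)$, and $\mathbf u\in S$. The point $\mathbf q=\mathbf p'+\theta(\mathbf w-\mathbf p')$ lies in $S$ and satisfies $\mathbf w-\mathbf q=\mathbf u-\mathbf p'$. Using $\mathbf q$ in the definition of $M(\mathbf w)$ gives

$$M(\mathbf w)-a\le g(\mathbf q)-g(\mathbf p')\le\theta\big(g(\mathbf w)-g(\mathbf p')\big)\le\theta\langle\bar{\boldsymbol\lambda}_t,\mathbf w-\mathbf p'\rangle=\langle\bar{\boldsymbol\lambda}_t,\mathbf w-\mathbf u\rangle.\qquad■$$

**Proof of Lemma 4** Define $\rho\in(0,1]$ by $\frac12\|\mathbf w_t-\mathbf w^\star\|^2=\rho^2\Delta_t$, and let $b=1-\sqrt{a/\Delta_t}$. We must show that $D_t(a)\le b^2\Delta_t$. If $\rho\le b$, use the point $\mathbf w^\star$. Otherwise let $\mathbf u=\mathbf w_t+(b/\rho)(\mathbf w^\star-\mathbf w_t)$, so that $\frac12\|\mathbf u-\mathbf w_t\|^2=b^2\Delta_t$. By strong convexity,

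$$\Delta(\mathbf u)\le\Big(1-\frac b\rho\Big)\Delta_t-\frac b\rho\Big(1-\frac b\rho\Big)\rho^2\Delta_t=\Big(1-\frac b\rho\Big)(1-b\rho)\Delta_t\le(1-b)^2\Delta_t=a.\qquad■$$

**Proof of Lemma 5** Assume that $g(\mathbf w^\star)=0$. Since $\mathbf v_t\in\partial g(\mathbf p(\mathbf w_t))$, Eq. (4) gives $g(\mathbf p(\mathbf w_t))\le\frac12\|\mathbf v_t\|^2$. Hence $M_t\le\frac{1+\mu}2\|\mathbf v_t\|^2$. Parts 2 and 3 of Lemma 2 now yield

$$tM_{t+1}\le(t-1)M_t-\tfrac12\|\mathbf v_t\|^2+\langle\bar{\boldsymbol\lambda}_t-\boldsymbol\lambda_t,\mathbf v_t\rangle+\frac1{\mu t}.$$

By Eq. (8) and induction, $\mathbb E\,e^{(t-1)M_t/2}\le e^{(1+\log t)/(2\mu)}$. By Eq. (7) and part 1 of Lemma 2, $Z_t\le1+t\mu+(t-1)M_t$. Choosing $\mu=\sqrt{(1+\log t)/t}$ concludes the proof. ■

## B Lower Bounds

**Proof of Thm. 5** We use a maximum of linear functions in fresh coordinates, as in the classical lower bounds for non-smooth optimization. We tilt the pieces so that they push one extra coordinate against a steep part of $f$.

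Let $\rho=\frac16\sqrt{\log T/T}$ and $b_j=\min\{1,1/(4\rho j)\}$. Write $\mathbf w=(x,\mathbf y)\in S=\mathbb R\times\mathbb R^T$. Define $\phi$ by $\phi(0)=0$ and a continuous derivative that equals $x$ for $x\le\rho$, rises linearly to $1$ on $[\rho,2\rho]$, and has slope $1$ afterwards. Then $\phi$ is 1-strongly convex. Set

$$f=\phi(x)+\tfrac12\|\mathbf y\|_2^2,\qquad h=\max_{j\in[T]}\max\{0,\ y_j,\ -y_j-b_jx\},\qquad g=f+h .$$

The minimum of $g$ is $g(\mathbf 0)=0$. Start at $\mathbf w_1=(\rho,\mathbf 0)$ and use $\boldsymbol\lambda_t=\nabla f(\mathbf w_t)+\mathbf a_t$, where

$$\mathbf a_{2j-1}=(0,\mathbf e_j),\qquad\mathbf a_{2j}=(-b_j,-\mathbf e_j).$$

Eq. (5) gives $\nabla f(\mathbf w_{t+1})=-\frac1t\sum_{i\le t}\mathbf a_i$. Hence $\|\boldsymbol\lambda_t\|\le2\sqrt2$ and $0\le x_t\le2\rho$. Moreover, $\mathbf y=\mathbf 0$ on round $2j-1$, and $\mathbf y=-\mathbf e_j/(2j-1)$ on round $2j$.

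On round $2j-1$ the piece $y_j$ attains the maximum. On round $2j$ the piece $-y_j-b_jx$ is at least $\frac1{2j-1}-\frac1{2j}>0$, and all other pieces are at most zero. So $\mathbf a_t\in\partial h(\mathbf w_t)$, and the run is valid.

For $T\ge10$ we have $4\rho\sqrt T\ge1$ and $\sum_{\sqrt T\le j\le T}1/j\ge\frac13\log T$. Since the $b_j$ are non-increasing, for $2\le t<T$,

$$\phi'(x_{t+1})=\frac1t\sum_{j\le t/2}b_j\ge\frac1{3T}\sum_{j\le T}b_j\ge\frac{\log T}{36\rho T}=\rho .$$

Thus $x_t\ge\rho$ for all $t\in[T]$ other than $t=2$, and $\|\mathbf w_2\|=1$. It follows that $\Delta_t\ge\frac12\|\mathbf w_t\|^2\ge\rho^2/2=\log T/(72T)$. ■

**Proof of Thm. 6** In parts 1 and 2, all the examples have $x_i=1$ and one example is drawn per round. Its label is denoted by $y_t$. Here $L=(1+\sqrt\sigma)^2/2$.

*Part 1.* Let half the labels be positive. Then $g(w)=1+\sigma w^2/2$ on $[-1,1]$, and $w_t\to0$ almost surely by Thm. 3. From some round onward the update is therefore

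$$\sigma t\,w_{t+1}=\sigma(t-1)w_t+y_t .$$

By the central limit theorem, $\sigma\sqrt t\,w_t$ converges in law to a standard normal variable. This gives the stated limit $Z$ of $Z_t$.

By Fatou's lemma, $\liminf_t\mathbb Ee^{Z_t/2}\ge(1-(1+\sqrt\sigma)^{-2})^{-1/2}$, which is unbounded as $\sigma\to0$. The $(1-\delta)$-quantile of $Z$ is $(2+o(1))\log(1/\delta)/(1+\sqrt\sigma)^2$ as $\delta\to0$. Finally, for $r$ uniform in $[T]$, the variable $\sigma T\Delta_r/L$ converges in law to $Z/V$, where $V$ is uniform in $[0,1]$ and independent of $Z$. The $(1-\delta)$-quantile of $Z/V$ has order $1/\delta$.

*Part 2.* Let $s\in(0,1/2]$ be a small rational, let $\sigma=s^2$, and let a fraction $(1+s)/2$ of the labels be positive. Then $w^\star=1$, and

$$\Delta(w)\ge s(1-s)(1-w)\ \text{ on }[0,1],\qquad\Delta(w)\ge(w-1)/4\ \text{ for }w\ge1 .$$

By Thm. 3, almost surely $w_t\to1$ and eventually $Z_t\le2\log t$. Hence, for all large $t$,

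$$w_t\le1+9\eta_t\log t,\qquad w_{t+1}\le w_t+\eta_ty_t .$$

Let $I=s\log\frac{1+s}{1-s}$. Divide the rounds $t\ge2$ into consecutive blocks, where the block that starts at $t$ has length $k=\lceil(1-s)\log t/I\rceil$. By Cramér's theorem, its labels sum to at most $-sk$ with probability $e^{-Ik+o(k)}=t^{-(1-s)+o(1)}$. These events are independent and their probabilities have a divergent sum, so infinitely many of them occur almost surely. On such a block,

$$1-w_{t+k}\ge\eta_t\big(sk-9\log t-k^2/t\big).$$

Consequently,

$$\limsup_t\frac{Z_t}{\log t}\ge\frac{s(1-s)}L\Big(\frac{s(1-s)}I-9\Big).$$

As $s\to0$ we have $L\to1/2$ and $I/s^2\to2$, so the right-hand side tends to $1$.

*Part 3.* Let $g(w)=w^2/2$ on $S=[-\rho,\rho]$ for a small rational $\rho$, and let $\lambda_t=w_t-y_t$ with independent uniform signs $y_t$. Then $\sigma=1$ and $L=(1+\rho)^2/2$. Put $Y_t=y_1+\dots+y_t$, and consider horizons $T$ for which $Y_T=\rho T$ is possible.

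If $Y_T=\rho T$ and $Y_t\le\rho t$ for all $t\le T$, induction gives $tw_{t+1}\ge Y_t$, and so $w_{T+1}=\rho$. Every sign sequence with $Y_T=\rho T$ has a cyclic shift that satisfies these constraints: start just after a maximizer of $Y_t-\rho t$. Therefore,

$$\mathbb P\Big(Z_{T+1}\ge\frac{T\rho^2}{(1+\rho)^2}\Big)\ge\frac{\mathbb P(Y_T=\rho T)}T=\exp\Big(-T\Big(\frac{\rho^2}2+O(\rho^4)\Big)-o(T)\Big).$$

Take $\delta$ to be half the right-hand side, and let $T\to\infty$ and then $\rho\to0$. This forces $A'\ge2$. ■
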